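# Worst-Case Finite Blocklength Rates for Energy Harvesting AWGN Channels with Infinite Buffer and Uncorrelated Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an additive white Gaussian noise channel whose transmitter stores harvested energy in an infinite buffer. The arrivals are seen causally and have a given mean and variance, but are only assumed to be uncorrelated. For a fixed average error probability, we find the first three terms of the logarithm of the maximal code size under the worst such arrival law at each blocklength $n$. The third term is $-\gamma n^{1/4}\log^2 n$, with an explicit $\gamma>0$. Pairwise independent two-valued arrivals already attain this expansion.

## I. Introduction

A transmitter with a deadline needs to know how fast the best rate approaches capacity as the blocklength $n$ grows. Strassen [2] found the second order term for discrete memoryless channels. For the additive white Gaussian noise (AWGN) channel it is due to Hayashi [3] and to Polyanskiy, Poor and Verdú [4]. The third order term was settled by Tan and Tomamichel [5].

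A sensor that runs on harvested energy faces a further constraint: it cannot spend energy before the energy arrives. With an infinite buffer, this does not reduce capacity [6], [7].

For i.i.d. arrivals, Fong, Tan and Yang [8] bounded the backoff from capacity by $O(\sqrt{\log n/n})$. Shenoy and Sharma [1] reduced this to $O((\log n)^a/\sqrt n)$ for every $a>0$, by saving energy for $\sqrt n(\log n)^a$ slots and bounding the outage probability with Kolmogorov's inequality. The backoff is now known to have order $1/\sqrt n$ for error probabilities below $1/2$, with different coefficients in the upper and lower bounds of [9]–[11].

The bound of [1] involves only the mean and variance of the arrivals. Kolmogorov's inequality is the one step of its proof that needs the arrivals to be more than uncorrelated. We ask for the best bound that these moments alone can give, and determine it to three terms. The backoff is still $O(1/\sqrt n)$, and we find its exact coefficient. The next term in the code size has order $n^{1/4}\log^2n$, and we find its coefficient too. A different scheme is needed, because the scheme of [1] with $a<1$ can run out of energy under pairwise independent arrivals.

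The order of the third term has a simple explanation. Holding a reserve $b$ at distance $t$ from either end of the codeword costs about $b^2/t$ nats per octave of $t$. Uncorrelated arrivals can produce a sudden shortfall deeper than $b$ with probability about $t\log^2n/b^2$ per octave. Error probability trades against code size at a rate of order $\sqrt n$. Balancing the two costs gives $n^{1/4}\log n$ per octave, over order $\log n$ octaves.

Several tools come from earlier work. Kolmogorov's inequality is replaced by that of Rademacher and Menshov (see [12]), with the constant $1/\pi$ that goes back to Bennett [13]. Narayanan [14] built pairwise independent walks with maximum of order $\sqrt n\log n$, using a randomly shifted harmonic profile and a mixture that cancels correlations. We use both devices. Up to a change of sign, our second order moment problem appears in Mahmood and Wagner [15], where the transmitter chooses the energy distribution. Worst-case arrival laws were studied for long-run throughput with a finite buffer in [16].

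Section II gives the model and the results. Sections III and IV prove achievability and the converse. Section V concludes.

## II. Preliminaries

Logarithms are natural, and $\Phi$ is the standard normal distribution function. We fix $P>0$, $v>0$ and $0<\varepsilon<1$.

### A. AWGN without energy harvesting

The channel is $W_i=X_i+\zeta_i$, with i.i.d. standard normal noise. Its density is denoted by $\hat W(\mathbf w|\mathbf x)$. Put
$$C(p)=\tfrac12\log(1+p),\qquad V(p)=\frac{p(p+2)}{2(1+p)^2},\qquad c=\frac1{2(1+P)},$$
and write $C=C(P)$, $V=V(P)$. Note that $C'(P)=c$ and $C''(P)=-2c^2$. Under the constraint $\|\mathbf x\|^2\le nP$, the maximal code size satisfies [4], [5]
$$\log M=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1).\tag{1}$$

### B. AWGN with energy harvesting

We use the harvest-use-store model of [1], with an initially empty buffer. Energy $Y_i\ge0$ arrives in slot $i$. Let
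$$S_k=\sum_{i\le k}(Y_i-P),\qquad U_k=\sum_{i\le k}(X_i^2-P).$$
The symbol $X_k$ is a function of the message and $Y_1,\dots,Y_k$, and $U_k\le S_k$ must hold for all $k\le n$. The decoder sees only $\mathbf W$. The message is uniform, and the message, arrivals and noise are independent.

Let $M^*_\mu(n,\varepsilon)$ be the maximal code size with average error probability at most $\varepsilon$ when $\mathbf Y$ has law $\mu$. The code may depend on $\mu$. We use two classes of laws.

- $\mathcal Y_n$ consists of the laws with $E[Y_i]=P$ and $\operatorname{Cov}(\mathbf Y)\preceq vI$.
- $\mathcal B_n$ consists of the laws under which the $Y_i$ are pairwise independent, have mean $P$ and take values in $\{0,y\}$, where $y=P+v/P$. Their variance is then $v$.

The class of uncorrelated arrivals with mean $P$ and variance $v$ lies between these two.

### C. A moment problem and the main results

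Let $\mathcal M$ be the set of laws on $\mathbb R$ with mean zero and variance at most one. It is weakly compact. Define
$$f_s(x)=\Phi\!\left(\frac{s-c\sqrt v\,x}{\sqrt V}\right),\qquad \Psi(s)=\max_{\nu\in\mathcal M}E_\nu[f_s].$$
The function $\Psi$ is continuous and strictly increasing, with limits $0$ and $1$. Let $r$ solve $\Psi(r)=\varepsilon$. Put $f=f_r$ and $\varphi=\partial f_s/\partial s\,|_{s=r}$.

**Proposition 1.** The maximizer $\nu$ in $\Psi(r)$ is unique, has variance one and has two atoms. There is a unique quadratic $q(x)=\varepsilon+a_1x+a_2(x^2-1)$ with $q\ge f$. It has $a_2>0$ and is tangent to $f$ at both atoms.

*Proof.* The function $\sup\{Ef(\xi):E\xi=m_1,\ E\xi^2\le m_2\}$ is concave on $\{m_2\ge m_1^2\}$. Take a supergradient $(a_1,a_2)$ at the interior point $(0,1)$. Evaluating at $(x,x^2)$ gives $f(x)\le q(x)$. Since $f>0$ and $\sup f=1>\varepsilon$, we must have $a_2>0$.

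Any maximizer satisfies $\varepsilon=Ef\le Eq\le\varepsilon$. It therefore has variance one and is supported on the zeros of $q-f$, each of which is at least double. By Rolle's theorem, three such zeros would give three zeros of $f'''$, which has only two. So there are exactly two, and the zero mean determines their weights. Any quadratic majorant of the stated form has $\nu$-mean $\varepsilon$, so it is tangent at both points. This determines it. ∎

For $0\le\theta\le1$ define
$$G(\theta)=\max_x\,\{\theta+(1-\theta)f(x)-q(x)\}.\tag{2}$$
This function is convex and 1-Lipschitz, with $G(0)=0$. Taking $x$ to be an atom of $\nu$ gives $G(\theta)\ge(1-f(x))\theta$, so $G$ is strictly increasing. Let $\bar G=\int_0^1G$ and $\bar\varphi=E_\nu[\varphi]$.

**Theorem 1.** Fix $P,v>0$ and $0<\varepsilon<1$. For any classes $\mathcal C_n$ with $\mathcal B_n\subseteq\mathcal C_n\subseteq\mathcal Y_n$, as $n\to\infty$,
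$$\inf_{\mu\in\mathcal C_n}\log M^*_\mu(n,\varepsilon)=nC+r\sqrt n-(\gamma+o(1))\,n^{1/4}\log^2n,\qquad \gamma=\frac{c}{32\pi}\sqrt{\frac{v\bar G}{\bar\varphi}}.$$

Compared with (1), the uncertainty in the total energy changes the second term. The need to spend energy causally produces the third.

**Theorem 2.** There are laws $\mu_n\in\mathcal B_n$ with the following property. Suppose the transmitter is silent for at most $\sqrt{nv}\log n/(100P)$ slots and then attempts to send i.i.d. $\mathcal N(0,P)$ symbols, independent of the arrivals. Then an outage occurs by slot $n/2$ with probability tending to one.

In the proofs, $n$ is large and
$$h=n^{1/4},\qquad \Delta=h\log^2n,\qquad \delta=\frac{\Delta}{\sqrt n},\qquad \lambda=\frac2{\pi c}\sqrt{\frac v{\bar G\bar\varphi}}.$$
This choice of $\lambda$ gives
$$\frac v{32\pi^2\lambda}=\frac{c^2\lambda\bar G\bar\varphi}{128}=\frac{\gamma\bar\varphi}2.\tag{3}$$

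## III. Proof of Theorem 1: Achievability

Let $\mu\in\mathcal Y_n$ and $M=\lfloor\exp(nC+s\sqrt n)\rfloor$, where $s$ is chosen at the end. All estimates are uniform in $\mu$. The scheme builds a reserve by lowering its power slightly, and spends the reserve before the deadline.

### A. Codebook Generation and Encoding

The transmitter is silent in the first and last $N=\lceil h\log^{3/2}n\rceil$ slots. For $N\le t\le n-N$, let $d=d(t)=\min(t,n-t)$ and
$$\ell(t)=\sqrt{hd}+\frac{d\log n}h,\qquad L(t)=\tfrac12\log^+\frac d{h^3}+\sqrt{\log n}.$$
Choose integers $N=t_0<\dots<t_J=n-N$ so that the block $I_j=(t_{j-1},t_j]$ has length $\ell_j\in[\ell(t_{j-1}),3\ell(t_{j-1})]$. Let $d_j$ and $L_j$ be the smaller of the values of $d$ and $L$ at its two endpoints.

Since $\ell(t)=o(d(t))$ uniformly, each of $d,\ell,L$ changes by a factor $1+o(1)$ across a block. Comparing sums with integrals gives
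$$J=O(h),\qquad \sum_j\frac1{\ell_j}=O\!\left(\frac{\log n}h\right),\qquad \sum_j\frac{\ell_jL_j}{d_j}\sim\int_{t_0}^{t_J}\frac{L(t)}{d(t)}\,dt\sim\frac{\log^2n}{32}.\tag{4}$$

As part of the random code, draw $\Theta$ uniformly from $[0,1]$ and put $\beta=\sqrt{\lambda G(\Theta)}$. The target reserve is
$$b(t)=\sqrt{hd(t)}\,\big(\beta\sqrt{L(t)}+2P\big).$$
Then $b(t_0)=b(t_J)=o(N)$, and $|b'|=\frac12\sqrt{h/d}\,(\beta\sqrt L+O(1))$ almost everywhere. Let $u_j=(b(t_{j-1})-b(t_j))/\ell_j$. By (4),
$$\max_j|u_j|=o(1),\qquad \sum_j\ell_ju_j=0,\qquad \sum_j\ell_ju_j^2\le\int b'^2=\Big(\frac{\beta^2}{128}+o(1)\Big)\Delta.\tag{5}$$

Put $T_0=0$ and $T_j=S_{t_j}-S_{t_{j-1}}$. The power $p_j$ in block $j$ is $P+u_j+T_{j-1}/\ell_j$, with the last term clipped to $[-P/2,P/2]$ and the result rounded down to a multiple of $1/n$. Thus $p_j\in[P/4,2P]$. Writing $p_j=P+u_j+u_j'$, we have
$$E\sum_j\ell_ju_j'^2=O(J)=O(h).\tag{6}$$

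The codewords $\mathbf g(m)$ are independent standard normal vectors, conditioned to have two properties in every block:

- the sum of squares lies in $[\ell_j-1,\ell_j]$;
- for each $k$, the first $k$ squares sum to at most $k$.

The first property has probability of order $\ell_j^{-1/2}$. Given it, some cyclic shift of the block has the second: start just after a maximum of the partial sums of $g_i^2-1$. (This is the classical cycle lemma.) Hence the conditioning event has probability at least $n^{-2J}$.

In slot $i\in I_j$, the transmitter sends $\sqrt{p_j}\,g_i(m)$ if it has enough energy. Otherwise there is an outage and it sends $0$.

### B. Decoder Design

Let $\mathcal P$ be the set of vectors of $J$ multiples of $1/n$ in $[0,2P]$, so that $|\mathcal P|\le n^{2J}$. Define
$$i_{\mathbf p}(\mathbf g;\mathbf w)=\sum_j\sum_{i\in I_j}\left[C(p_j)+\frac{w_i^2}{2(1+p_j)}-\frac{(w_i-\sqrt{p_j}g_i)^2}2\right].$$
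The decoder looks for a unique $m$ with
$$\max_{\mathbf p\in\mathcal P}i_{\mathbf p}(\mathbf g(m);\mathbf W)>\tau:=\log M+(4J+1)\log n.$$

### C. List of Error Events

Split $I_j$ into $R_j=\lceil\ell_j/\sqrt{hd_j}\rceil$ cells whose lengths differ by at most one. Let $D_j$ be the maximum of $|S_k-S_{t_{j-1}}|$ over the cell endpoints $k$, and put
$$\Gamma=\sum_j\frac{(D_j+|T_{j-1}|)^2}{hd_jL_j}.$$
Suppose that message 1 is sent. The error event $\mathcal E$ is contained in the union of four events.

- $\mathcal E_0$: $S_N<-PN/2$, or $|T_{j-1}|>P\ell_j/2$ for some $j$.
- $\mathcal E_1$: $\beta^2<\Gamma$.
- $\mathcal E_2$: a wrong message passes the threshold.
- $\mathcal E_3$: neither $\mathcal E_0$ nor $\mathcal E_1$ occurs, and $i_{\mathbf p}(\mathbf g(1);\mathbf W)\le\tau$ for the powers $\mathbf p$ actually used.

There is no outage outside $\mathcal E_0\cup\mathcal E_1$. Indeed, the saving phase collects at least $b(t_0)$, and the first $k$ symbols of block $j$ cost at most $kp_j$. By telescoping, the energy left at time $k=t_{j-1}+\alpha\ell_j\in I_j$ is at least
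$$(1-\alpha)\big(b(t_{j-1})+T_{j-1}\big)+\alpha b(t_j)+S_k-S_{t_{j-1}}.$$
Since $Y_i\ge0$, the walk $S$ falls by at most $2P\sqrt{hd_j}$ within a cell. So the expression is at least $\beta\sqrt{hd_jL_j}-|T_{j-1}|-D_j\ge0$.

### D. Error Event $\mathcal E_0$

Chebyshev's inequality and (4) give $\Pr(\mathcal E_0)=O(1/N+\sum_j1/\ell_j)=o(\delta)$.

### E. Error Event $\mathcal E_1$

**Proposition 2 (Rademacher–Menshov inequality).** If $\mathbf Z\in\mathbb R^R$ satisfies $E[\mathbf Z\mathbf Z^T]\preceq wI$, then
$$E\max_{k\le R}\Big(\sum_{i\le k}Z_i\Big)^2\le wR\Big(2+\frac{\log R}\pi\Big)^2.$$

*Proof.* Let $e_k=4^{-k}\binom{2k}k$ be the coefficients of $(1-x)^{-1/2}$. Since $e_k^2\le1/(\pi k)$ for $k\ge1$, we have $K:=\sum_{k<R}e_k^2\le2+\pi^{-1}\log R$. Put $Z'_m=\sum_{i\le m}e_{m-i}Z_i$. Then $\sum_{i\le k}Z_i=\sum_{m\le k}e_{k-m}Z'_m$. By Cauchy–Schwarz, the maximum is at most $K\sum_mZ_m'^2$. Finally, $E[Z_m'^2]\le wK$. ∎

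Apply this to the cell sums of block $j$. Here $wR_j\le v(\ell_j+R_j)=v\ell_j(1+O(1/h))$, and
$$\log R_j\le L_j-\sqrt{\log n}+O(\log\log n).$$
Since $E[T_{j-1}^2]=O(\ell_j)$, Minkowski's inequality gives $E(D_j+|T_{j-1}|)^2\le v\ell_jL_j^2/\pi^2$. By (4), $E[\Gamma]\le(v/(32\pi^2)+o(1))\delta$.

Let $\theta=\Pr(\mathcal E_1|\mathbf Y)$. As $G$ is continuous and strictly increasing, $G(\theta)\le\Gamma/\lambda$. Using (3) and the linear lower bound on $G$, we get
$$E[G(\theta)]\le(\gamma\bar\varphi/2+o(1))\delta,\qquad \Pr(\mathcal E_1)=O(\delta).\tag{7}$$

### F. Error Event $\mathcal E_2$

For an unconditioned standard normal $\mathbf g$ and any fixed $\mathbf p,\mathbf w$, we have $E\exp i_{\mathbf p}(\mathbf g;\mathbf w)=1$. Conditioning raises probabilities by a factor of at most $n^{2J}$, and wrong codewords are independent of $\mathbf W$. Hence $\Pr(\mathcal E_2)\le Mn^{4J}e^{-\tau}=1/n$.

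### G. Error Event $\mathcal E_3$

In the absence of outage, expanding the squares gives
$$i_{\mathbf p}(\mathbf g(1);\mathbf W)\ge\sum_j\ell_jC(p_j)-\frac J2+\Xi,\qquad \Xi=\sum_j\sum_{i\in I_j}\frac{2\sqrt{p_j}g_i\zeta_i-p_j(\zeta_i^2-1)}{2(1+p_j)}.$$
By Taylor's theorem,
$$C(p_j)\ge C+c(u_j+u_j')-(c^2+o(1))u_j^2-|u_ju_j'|-u_j'^2.$$
Outside $\mathcal E_0$, we have $\sum_j\ell_ju_j'\ge S_{t_{J-1}}-S_{t_0}-1$. The right side differs from $S_n$ by $O(\sqrt N)$ in $L^1$. Also, $N$, $J\log n$ and $\sqrt{h\Delta}$ are all $o(\Delta)$. So (5), (6) and Cauchy–Schwarz show that, outside $\mathcal E_0$,
$$\sum_j\ell_jC(p_j)-\frac J2-\tau\ge cS_n-s\sqrt n-\frac{c^2\beta^2}{128}\Delta-\varrho,\tag{8}$$
where $\varrho\ge0$ does not depend on the noise and $E[\varrho]=o(\Delta)$.

**Proposition 3 (Berry–Esseen theorem [17]).** For independent centered $Z_i$ with total variance $\sigma^2>0$,
$$\sup_x\Big|\Pr\Big(\sum_iZ_i\le\sigma x\Big)-\Phi(x)\Big|\le6\sigma^{-3}\sum_iE|Z_i|^3.$$

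Condition on everything but the noise. By rotational invariance, we may take $\mathbf g$ constant on each block. Proposition 3 then applies to $\Xi$ with error $O(n^{-1/2})$, and with variance
$$\sigma^2=nV+O\Big(N+J+\sum_j\ell_j|p_j-P|\Big).$$
Replacing $\sigma^2$ by $nV$ changes the normal distribution function by at most $|\sigma^2/(nV)-1|$. By (5) and (6), this has mean $O(\sqrt{\Delta/n})=o(\delta)$.

Let $\xi=S_n/\sqrt{nv}$, whose law is in $\mathcal M$. Adding the four events and using (8),
$$\Pr(\mathcal E)\le\Pr(\mathcal E_1)+E\big[1_{\mathcal E_1^c}\,f_{s+c^2\beta^2\delta/128}(\xi)\big]+o(\delta).\tag{9}$$

Now take $s=r-\gamma'\delta$ with $\gamma'>\gamma$, and expand in the subscript of $f$. We have $\Pr(\mathcal E_1)=O(\delta)$ and $E[\beta^2]=\lambda\bar G$, and $\beta$ is independent of $\xi$. By (3),
$$\Pr(\mathcal E)\le E[\theta+(1-\theta)f(\xi)]+(\gamma/2-\gamma')\,\delta\,E[\varphi(\xi)]+o(\delta).\tag{10}$$
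By (2) and (7), the first term is at most $Eq(\xi)+EG(\theta)\le\varepsilon+(\gamma\bar\varphi/2+o(1))\delta$.

Suppose that $\Pr(\mathcal E)>\varepsilon$ for infinitely many $n$, with laws $\mu_n\in\mathcal Y_n$. Pass to a subsequence on which the law of $\xi$ converges to some $\nu'\in\mathcal M$.

- If $\nu'\ne\nu$, the right side of (10) tends to $E_{\nu'}[f]<\varepsilon$.
- If $\nu'=\nu$, it is at most $\varepsilon+(\gamma-\gamma'+o(1))\bar\varphi\delta<\varepsilon$.

Both cases are contradictions. So for all large $n$ and every $\mu\in\mathcal Y_n$, some choice of $\Theta$ and of the codebook has error probability at most $\varepsilon$. This proves the lower bound in Theorem 1.

## IV. Proofs of the Converse and of Theorem 2

We construct arrivals that occasionally have a sudden shortfall, called a dip. A code must either pay for a reserve or fail when the dip comes. Symbols local to Section III are now reused.

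### A. Dips and Pairwise Independence

Take $A+2R$ consecutive cells of $\ell$ slots each, with $R\ge2$. Let $\psi(u)=(1-|u|/R)/u$ for $1\le|u|\le R$, and $\psi(u)=0$ otherwise. Put $H=\sum_{u>0}\psi(u)=\log R+O(1)$.

Choose a center $u_0$ uniformly from $\{R+1,\dots,R+A\}$. The *unit dip* $\mathbf D_0\in\mathbb R^n$ equals $\psi(u-u_0)/(H\ell)$ on cell $u$, and zero outside the cells. Its partial sums vanish through cell $u_0-R$, equal $-1$ at the end of cell $u_0$, and then return to zero.

**Proposition 4.** We have $\|\mathbf D_0\|_\infty\le1/(H\ell)$ and, for all $\mathbf t\in\mathbb R^n$,
$$E\langle\mathbf t,\mathbf D_0\rangle^2\le\frac{\pi^2\|\mathbf t\|^2}{H^2A\ell},\qquad \|E\mathbf D_0\|^2\le\frac{4R\ell}{(A\ell)^2}.$$

*Proof.* The first bound holds since $|\psi|\le1$. The sum $\sum_{u>0}\psi(u)\sin ux$ is a Fejér mean of the function $(\pi-x)/2$ on $(0,2\pi)$. So the Fourier transform of $\psi$ is bounded by $\pi$. If $\bar t_u$ are the cell sums of $\mathbf t$, Parseval's identity gives
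$$\sum_{u_0}\Big(\sum_u\bar t_u\psi(u-u_0)\Big)^2\le\pi^2\sum_u\bar t_u^2\le\pi^2\ell\|\mathbf t\|^2,$$
which is the second bound. Since $\sum\psi=0$, the vector $E\mathbf D_0$ vanishes on all but $4R$ cells. On those it is at most $1/(A\ell)$ in modulus. ∎

**Proposition 5.** Let $\mathbf z\in\mathbb R^n$ be random, with $E\mathbf z=0$, $\operatorname{Cov}(\mathbf z)\preceq(1-n^{-1/3})vI$ and $\|\mathbf z\|_\infty\le\frac12\min(P,v/P)$. For large $n$, one can build arrivals with law in $\mathcal B_n$ from $\mathbf z$ and fresh randomness. This randomness includes an event $\mathcal F$ of probability $1/h$ and an independent element $\omega$. Conditioned on $\mathcal F^c$:

1. $Y_1,\dots,Y_k$ are determined by $\omega$ and the $z_i$ with $i\le k+2\sqrt n$.
2. $|S_k-\sum_{i\le k}z_i|=O(\sqrt n)$ for all $k$.
3. $E|S_n-\sum_iz_i|=O(h)$.

*Proof.* Cut the slots into frames of lengths $n_j\in[\sqrt n,2\sqrt n]$, and let $\mathbf Z$ be the vector of frame sums of $\mathbf z$. For large $n$, $\operatorname{Cov}(\mathbf Z)\preceq\Omega:=\operatorname{diag}(vn_j-y^2)$. Hence
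$$\Sigma=\Omega-(1-1/h)\operatorname{Cov}(\mathbf Z)$$
satisfies $0\preceq\Sigma\preceq2v\sqrt n\,I$.

We first find a centered vector $\mathbf Z^*$ with covariance $\Sigma$ and entries $O(h\log n)$. Let $\mathbf e,\mathbf e'$ be independent vectors of independent fair signs. By Hoeffding's inequality, $\|\Sigma^{1/2}\mathbf e\|_\infty>h\log n$ has probability $O(n^{-3})$. Replace $\Sigma^{1/2}\mathbf e$ by zero on that event. The vector stays symmetric, and its covariance drops by a matrix $\Sigma'\succeq0$ of trace $O(n^{-2})$. Adding $\Sigma'^{1/2}\mathbf e'$, whose norm is $o(1)$, gives $\mathbf Z^*$.

On an independent event $\mathcal F$ of probability $1/h$, replace $\mathbf Z$ by $\sqrt h\,\mathbf Z^*$, whose entries are $o(\sqrt n)$. The resulting $\mathbf Z$ is centered and has covariance exactly $\Omega$.

Given $\mathbf Z$, draw independent integers $K_j$ with mean $(Pn_j+Z_j)/y$ and variance one, each within $2$ of its mean. To do this, round the mean without bias and add a suitable symmetric $\{0,\pm1\}$ variable. The bounds on $\mathbf Z$ ensure that $0\le K_j\le n_j$. Set $Y_i=y$ on a uniformly random set of $K_j$ slots of frame $j$, and $Y_i=0$ elsewhere. Let $\omega$ consist of independent seeds, one per frame, for these choices.

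Put $p=P/y$, so that $p(1-p)=v/y^2$. The $K_j$ are uncorrelated, with mean $n_jp$ and variance $n_jp(1-p)$. Therefore
$$E[K_j(K_j-1)]=n_j(n_j-1)p^2,\qquad E[K_jK_{j'}]=n_jn_{j'}p^2\quad(j\ne j').$$
Each slot thus receives energy with probability $p$, and each pair with probability $p^2$. So the law is in $\mathcal B_n$. Claims 1–3 follow because there are at most $\sqrt n$ frames, each has length at most $2\sqrt n$, and the rounding errors are bounded, centered and conditionally independent. ∎

*Proof of Theorem 2.* Place a unit dip in the first $n/2$ slots, with $\ell=\lceil n^{3/5}\rceil$, $R=\lceil n^{1/5}\rceil$ and $A=\lceil n/(4\ell)\rceil$. Let
$$b=\frac{H\sqrt{nv}}{4\pi}\sim\frac{\sqrt{nv}\log n}{20\pi},\qquad \mathbf z=b(\mathbf D_0-E\mathbf D_0).$$
Proposition 4 gives $\operatorname{Cov}(\mathbf z)\preceq vI/4$, $\|\mathbf z\|_\infty=o(1)$ and $b\|E\mathbf D_0\|=o(1)$. Proposition 5 then gives arrivals with $\min_{k\le n/2}S_k\le-b+O(\sqrt n)$ outside $\mathcal F$.

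By Kolmogorov's inequality, the intended symbols satisfy $\min_kU_k\ge-\sqrt{nv}\log n/90$ with probability tending to one. Since $20\pi<90$, the constraint $U_k\le S_k$ then fails for some $k\le n/2$. ∎

### B. The Arrival Process

Fix $0<\kappa<1$. Then fix a sufficiently small $\eta>0$ with $1/\eta$ an integer. Estimates may depend on $\kappa$ and $\eta$, but not on the code.

Call $\theta\in\{\eta,2\eta,\dots,1\}$ a *level*, and let $x_\theta$ attain the maximum in (2). Put $G_\eta=\eta\sum_\theta G(\theta)$, which lies in $[\bar G,\bar G+\eta]$. We take $\eta$ small enough that $\kappa G_\eta<\bar G$.

For each $d=e^{\eta i}$, $i\in\mathbb Z$, with $n^{3/4+\eta}\le d\le n/4$, form an *early epoch* $(d,e^\eta d)$ and a *late epoch* $(n-e^\eta d,n-d)$. Index these disjoint epochs by $j$, with parameters $d_j$. In epoch $j$ use dips with
$$\ell_j=\lceil\sqrt{hd_j}\rceil,\qquad R_j=\lceil\sqrt{d_j/h^3}\rceil,\qquad A_j=\lceil\eta d_j/\ell_j\rceil.$$
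The cells fit in the epoch, because $R_j\ell_j=O(d_j/h)$ and $e^\eta-1>\eta$. Also, $H_j=\frac12\log(d_j/h^3)+O(1)$ has order $\log n$, and
$$\sum_j\eta H_j\sim\frac{1-16\eta^2}{32}\log^2n.$$

Draw $\xi_0\sim\nu$. Given $\xi_0$, at most one dip occurs. It lies in epoch $j$ with probability $\rho_j$, has a uniformly chosen level $\theta$, and has depth $b_{j,\theta}$, where
$$\rho_j=\frac{\kappa\,\varphi(\xi_0)c^2\lambda\eta H_j}{4h},\qquad b_{j,\theta}=\sqrt{\lambda G(\theta)hd_jH_j}.$$
Note that $b_{j,\theta}/\sqrt n\to\infty$ uniformly. We have $\sum_j\rho_j=O(\delta)$ and, by (3),
$$2\bar G\,E\sum_j\rho_j\sim\kappa(1-16\eta^2)\gamma\bar\varphi\delta.\tag{11}$$

Let $\mathbf D$ be $b_{j,\theta}$ times the unit dip, or zero if there is no dip. Applying Proposition 4 to the restriction of $\mathbf t$ to each epoch gives
$$E\langle\mathbf t,\mathbf D\rangle^2\le\frac{\kappa\pi^2c^2\lambda^2\bar\varphi G_\eta}4\|\mathbf t\|^2=\frac{\kappa G_\eta}{\bar G}\,v\|\mathbf t\|^2.\tag{12}$$

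Next we specify the normalized total energy $\xi$. After a dip of level $\theta$, let $\xi=x_\theta$. Without a dip, let $\xi=\xi_1$, where $\xi_1$ is an increasing affine function of $\xi_0$ chosen so that
$$E\xi=0,\qquad E\xi^2=1-1/h.$$
Since $\nu$ has mean zero and variance one, and dips have probability $O(\delta)$, this is possible with $\xi_1=\xi_0+O(\delta)$.

Let $\mathbf k$ be the uniform probability vector on the last $\lfloor n^{3/4+\eta}\rfloor$ slots, minus $\mathbf 1/n$. Define
$$\mathbf D'=\mathbf D+\sqrt{nv}\,(\xi-\xi_1)\mathbf k,\qquad \mathbf z=\sqrt{v/n}\,\xi\mathbf 1+\mathbf D'-E\mathbf D'.$$
Then $\mathbf D'\perp\mathbf 1$ and $\sum_iz_i=\sqrt{nv}\,\xi$. Up to the end of the last epoch,
$$z_i=\sqrt{v/n}\,\xi_1+D_i-ED'_i.\tag{13}$$

We now check the hypotheses of Proposition 5. The second summand of $\mathbf D'$ vanishes without a dip, and otherwise has squared norm $O(n^{1/4-\eta})$. Its mean squared norm is therefore $o(1)$. By (12), $\operatorname{Cov}(\mathbf D')\preceq\kappa'vI$ for a constant $\kappa'<1$.

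Proposition 4 also gives $\|E[\mathbf D|\xi_0,j,\theta]\|^2=O(\log n)$. Hence
$$\|E\mathbf D'\|+\|E[\xi\mathbf D']\|=O(\delta n^{1/8-\eta/2})=o(n^{-1/8}).\tag{14}$$
For $\mathbf t=t_0\mathbf 1/\sqrt n+\mathbf t'$ with $\mathbf t'\perp\mathbf 1$, it follows that
$$E\langle\mathbf t,\mathbf z\rangle^2\le v\Big(1-\frac1h\Big)t_0^2+o(n^{-1/8})|t_0|\|\mathbf t'\|+\kappa'v\|\mathbf t'\|^2\le v\Big(1-\frac1{2h}\Big)\|\mathbf t\|^2.$$
Finally, $\|\mathbf D\|_\infty=O(1/\sqrt{\log n})$, so $\|\mathbf z\|_\infty=o(1)$.

Let $\mu\in\mathcal B_n$ be the law that Proposition 5 provides. By (14), outside $\mathcal F$ we have
$$S_k=\sum_{i\le k}D_i+O(\sqrt n)\quad\text{for all }k.\tag{15}$$

### C. A Lower Bound on the Error Probability

Take any code for $\mu$ with $\log M\ge nC+s\sqrt n$, where $s=r-\gamma'\delta$ and $\gamma'<\gamma$. Append a slot in which the transmitter empties its buffer and which the decoder ignores. Then $U_{n+1}=S_n-P$.

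We use the standard change of output measure, as in [3], [4]. Let $\mathcal A$ be a set of $\exp(O(\log^2n))$ vectors in $\mathbb R^{n+1}$ whose entries are uniformly $o(1)$. For $\boldsymbol\alpha\in\mathcal A$, put
$$Q_{\boldsymbol\alpha}(\mathbf w)=\prod_i\sqrt{\frac{c-\alpha_i}\pi}\,e^{-(c-\alpha_i)w_i^2},\qquad \Lambda=\sum_i\alpha_i(X_i^2-P)-\frac{1+\eta}{4c^2}\|\boldsymbol\alpha\|^2.$$
Let $Q$ be the average of these densities. Since the decoding regions are disjoint, the probability that decoding is correct and $\hat W(\mathbf W|\mathbf X)\le MQ(\mathbf W)/n$ is at most $1/n$. Also $Q\ge Q_{\boldsymbol\alpha}/|\mathcal A|$. So for any random $\boldsymbol\alpha\in\mathcal A$ chosen without reference to the noise,
$$\Pr(\mathcal E)\ge\Pr\left(\log\frac{\hat W(\mathbf W|\mathbf X)}{Q_{\boldsymbol\alpha}(\mathbf W)}\le\log\frac M{n|\mathcal A|}\right)-\frac1n.$$

For small $|x|$, we have $-\log(1-x)\le x+(1+\eta)x^2/2$. Expanding the squares gives
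$$\log\frac{\hat W(\mathbf W|\mathbf X)}{Q_{\boldsymbol\alpha}(\mathbf W)}\le(n+1)C+c(S_n-P)-\Lambda+\Xi-\Xi',$$
where
$$\Xi=c\sum_i\big(2X_i\zeta_i-P(\zeta_i^2-1)\big),\qquad \Xi'=\sum_i\alpha_i(2X_i\zeta_i+\zeta_i^2-1).$$

Outside $\mathcal F$, $\|\mathbf X\|^2=nP+O(\sqrt n)$. Condition on everything but the noise. By rotational invariance and Proposition 3, the distribution function of $\Xi/\sqrt{nV}$ is within $O(n^{-1/2})$ of $\Phi$. The Gaussian tail bound and Bernstein's inequality give $|\Xi'|\le\|\boldsymbol\alpha\|_\infty\sqrt n\log n$ with probability at least $1-1/n$. Replacing $S_n/\sqrt{nv}$ by $\xi$ costs $O(1/h)$ on average, by claim 3 of Proposition 5. Since $Eq(\xi)=\varepsilon-O(1/h)$, we obtain
$$\Pr(\mathcal E)\ge\varepsilon+E[F\,|\,\mathcal F^c]-o(\delta),\qquad F=f_{s+\Lambda/\sqrt n}(\xi)-q(\xi)-\frac{\|\boldsymbol\alpha\|_\infty\log n}{\sqrt V}.\tag{16}$$

### D. Choice of the Output Distribution

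Condition on $\mathcal F^c$, the message, $\xi_0$ and $\omega$. Let $U^0_k$ be the path that $U_k$ follows if there is no dip.

Let $\theta_j$ be the largest level for which $U^0_k\le-(1-\eta)b_{j,\theta_j}$ at some slot $k=k_j$ of epoch $j$. Put $\theta_j=0$ if there is none. Thus $\theta_j$ measures the reserve that the code holds in epoch $j$. We choose $\boldsymbol\alpha$ in three cases.

*Case 1: a dip in epoch $j$ of level $\theta\le\theta_j$.* Take $\boldsymbol\alpha=0$. Then $F=f(x_\theta)-q(x_\theta)+o(1)$.

*Case 2: a dip in epoch $j$ of level $\theta>\theta_j$.* Let $k$ be the first slot of cell $u_0-R_j$, and $k'$ the last slot of cell $u_0$. Since $\ell_j>2\sqrt n+1$, equation (13) and claim 1 of Proposition 5 show that the arrivals up to $k$ are the same as without the dip. By causality,
$$U_k=U_k^0>-(1-\eta)b_{j,\theta}.$$
By (15), $U_{k'}\le S_{k'}=-b_{j,\theta}+O(\sqrt n)$. Hence $U_{k'}-U_k\le-\eta b_{j,\theta}/2$, while $k'-k=O(d_j/h)$.

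Take $\alpha_i=-\sqrt{h^3/d_j}$ on $(k,k']$ and zero elsewhere. Then $\|\boldsymbol\alpha\|_\infty\le n^{-\eta/2}$, and uniformly
$$\Lambda/\sqrt n\ge\tfrac\eta2\sqrt{\lambda G(\theta)H_j}-O(1)\to\infty.$$
So $F=1-q(x_\theta)+o(1)$.

*Case 3: no dip.* For each epoch with $\theta_j>0$, put $b_j=b_{j,\theta_j}$. Let $\mathbf u_j=-\mathbf 1_{[1,k_j]}$ if the epoch is early, and $\mathbf u_j=\mathbf 1_{(k_j,n+1]}$ if it is late. Summing over these epochs, take
$$\boldsymbol\alpha=\frac{c^2\eta}2\sum_j\frac{b_j}{d_j}\mathbf u_j,\qquad B=\sum_j\frac{b_j^2}{d_j}=\lambda h\sum_jG(\theta_j)H_j=O(\Delta).$$
A geometric sum gives $\|\boldsymbol\alpha\|_\infty\log n=O(n^{-1/4-\eta/2}\log^{3/2}n)=o(\delta)$.

Since $U_{n+1}=O(\sqrt n)$, the inner product of $\mathbf u_j$ with $(X_i^2-P)_i$ is at least $(1-2\eta)b_j$. The support of $\mathbf u_j$ has size at most $e^{2\eta}d_j$, and early and late supports are disjoint. So the Gram matrix of the vectors $\mathbf u_j/\sqrt{d_j}$ has nonnegative entries and row sums at most
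$$e^{2\eta}\sum_{i\in\mathbb Z}e^{-\eta|i|/2}=e^{2\eta}\coth(\eta/4).$$
This bounds its operator norm, and therefore
$$\Lambda\ge\frac{c^2\eta B}4\left[2(1-2\eta)-(1+\eta)e^{2\eta}\frac\eta4\coth\frac\eta4\right]\ge\frac{\kappa c^2\eta B}4.$$
The last step holds for small $\eta$, because the bracket tends to one.

By tangency, $f(\xi_1)-q(\xi_1)=O(\delta^2)$. Replace $\Lambda$ by its lower bound and expand $f$ in its subscript. The definition of $\rho_j$ gives
$$F\ge-\gamma'\delta\varphi(\xi_0)+\sum_j\rho_jG(\theta_j)-o(\delta).$$

There are $O(\log n)$ epochs. So the vectors that can arise in the three cases form a set $\mathcal A$ of size $\exp(O(\log^2n))$, as required.

### E. Gathering the Terms

Put $\sigma_\theta=1-f(x_\theta)$, so that $f(x_\theta)-q(x_\theta)=G(\theta)-\theta\sigma_\theta$. Averaging the three cases, the conditional mean of $F$ is at least
$$-\gamma'\delta\varphi(\xi_0)+\sum_j\rho_j\Big[G(\theta_j)+\eta\sum_{\theta>\theta_j}\sigma_\theta+G_\eta-\eta\sum_\theta\theta\sigma_\theta\Big]-o(\delta).\tag{17}$$

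By (2), $\sigma_\theta$ is a subgradient of $G$ at $\theta$. Thus $\eta\sigma_\theta\ge G(\theta)-G(\theta-\eta)$, which gives
$$G(\theta_j)+\eta\sum_{\theta>\theta_j}\sigma_\theta\ge G(1).$$
Also, $\eta\sigma_\theta\le G(\theta+\eta)-G(\theta)$ for $\theta<1$, and $\sigma_1\le1$. Summation by parts gives
$$\eta\sum_\theta\theta\sigma_\theta\le G(1)-G_\eta+\eta.$$
So the bracket in (17) is at least $2\bar G-\eta$, whatever reserve the code holds. By (11) and (16),
$$\Pr(\mathcal E)\ge\varepsilon+\left[\kappa(1-16\eta^2)\Big(1-\frac\eta{2\bar G}\Big)\gamma-\gamma'-o(1)\right]\bar\varphi\,\delta.$$
With $\kappa$ close to one and $\eta$ small, this exceeds $\varepsilon$ for large $n$. Hence $\log M^*_\mu(n,\varepsilon)<nC+r\sqrt n-\gamma'\Delta$. Since $\gamma'<\gamma$ was arbitrary, Theorem 1 follows. ∎

## V. Concluding Remarks

Theorem 1 gives, to three terms, the best guarantee that follows from the mean and a covariance bound on the arrivals. Assuming pairwise independence does not improve it.

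As $s\to-\infty$, the sharp one-sided Chebyshev inequality gives $\Psi(s)\sim c^2v/s^2$. So $r\sim-c\sqrt{v/\varepsilon}$ as $\varepsilon\to0$. The $1/\sqrt\varepsilon$ dependence obtained from Kolmogorov's inequality in [9] is therefore of the right order for this class. Its improvement to $\sqrt{\log(1/\varepsilon)}$ in [10] needs more than pairwise independence.

The hard laws depend on $n$ and are not i.i.d., so they do not contradict [1]. For a fixed i.i.d. law of variance $v$, (9) and the central limit theorem show that our scheme achieves the second order coefficient $\sqrt{V+c^2v}\,\Phi^{-1}(\varepsilon)$. This is the coefficient in the converse of [9], stated there for maximal error probability. We do not know the worst-case expansion for $k$-wise independent arrivals with $k\ge3$.
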